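# When a moving anchor cancels gyrometer errors: a threshold for tilt estimation in humanoid robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a humanoid's tilt can be obtained from one IMU and the moving anchor model of Benallegue et al. when the gyrometer has an arbitrary time-varying error, bounded by a small $\delta$. We attach an explicit index to each nondegenerate instant at which the anchor-to-IMU vector, the IMU velocity and the anchor velocity are coplanar. An index of at least one forces a tilt ambiguity of order $\delta$ shortly afterwards. If there are at least three such instants and all indices are below one, a generic smooth motion has no ambiguity at the end of the observation window, provided that the other signals are exact. Errors in those signals enter through a Hölder bound independent of $\delta$. We then treat sinusoidal linear inverted pendulum walking at constant speed, with the IMU at the center of mass, at height $h$. Apart from two resonant step durations, which we leave undecided, small gyrometer errors can be cancelled exactly and causally if and only if a step lasts less than $\pi\sqrt{2h/g}$. The estimator is of set-membership type, and its constants are not explicit.

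## I. Introduction

To keep its balance, a humanoid robot needs to know its tilt, that is, the direction of gravity in the frame of its inertial measurement unit (IMU). The accelerometer mixes gravity with the accelerations of the gait. Contact with the ground helps to separate them, because it ties the translation of the IMU to its rotation [2]–[4].

Benallegue et al. [1] extended this coupling to locomotion by letting the contact point, called the anchor, move continuously. They rebuild the IMU velocity from the encoders and the gyrometer, and feed it to a velocity-aided observer [5], [6]. With exact measurements, they prove almost global asymptotic and local exponential convergence. Part of the analysis of a related observer has since been formally verified [7], and other contact-aided filters also estimate a gyrometer bias [3], [8].

However, these guarantees do not cover a gyrometer error that varies arbitrarily in time. In the observer of [1], a sudden error of size $\delta$ starts to move the estimate at a rate of up to $\delta$, whatever the gains. This sensitivity may seem unavoidable, since an accelerometer above a pivot gives rise to an unstable zero [9]. The classical way around it is to use several accelerometers [10].

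We determine when it is unavoidable with a single IMU. There are three contributions.

1. We prove a lower bound of order $\delta$ for all causal estimators, after any simple coplanarity instant whose index is at least one.
2. When there are at least three such instants, all of index below one, we prove that generically a small enough gyrometer error can be removed completely. No initial estimate is needed.
3. For sinusoidal walking we solve the linearized problem exactly, which gives a threshold on the step duration.

To our knowledge, no earlier single-IMU result gives the exact tilt under an arbitrary bounded gyrometer error.

We borrow several ideas. Consistent estimators and bounds by indistinguishable signals are standard [11], [12]. Our coplanarity instants are singular points of system inversion [13], and they resemble the folded singularities of [14]. The terminating Fourier series argument comes from the theory of Hill's equation [15].

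Sections II and III set up the problem, Section IV gives the general results, and Section V treats walking.

## II. Problem statement

### A. Frames and measurements

Let $R\in SO(3)$ and $p$ be the orientation and position of the IMU in the world, and let $p_a$ be the position of the anchor. We write $e$ for the upward unit vector, $g$ for the gravity constant, and $[u_1,u_2,u_3]=u_1\cdot(u_2\times u_3)$. The tilt is $x=R^Te$. The angular velocity $\omega$ satisfies $\dot R=RS(\omega)$, where $S(\omega)u=\omega\times u$. Set

$$\rho=p-p_a,\qquad v=\dot p,\qquad a=\dot p_a .$$

A *motion* is a triple $(R,p,p_a)$ with $R$, $\dot p$ and $p_a$ locally Lipschitz. It is *smooth* if $p$ and $p_a$ are $C^\infty$ and $\rho$ never vanishes. Closeness of smooth motions refers to the $C^3$ norm of $(p,p_a)$, so it places no condition on $R$. The ground is not assumed to be flat or known.

The model of [1] uses $\omega$ and the signals

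$$f=R^T(\dot v+ge),\qquad r=R^T\rho,\qquad b=\dot r+R^Ta .$$

The accelerometer measures $f$. The encoders and the anchor velocity give $r$ and $b$. In this notation, the velocity reconstruction of [1] is

$$R^Tv=b+\omega\times r. \tag{1}$$

A *record* of the motion is a signal $(y_g,y_a,y_b,r)$ such that, almost everywhere,

$$|y_g-\omega|\le\delta,\qquad |y_a-f|\le\eta,\qquad |y_b-b|\le\varepsilon .$$

The errors are otherwise arbitrary. The last one accounts for slip.

### B. Tilt ambiguity

Two motions are *twins* on $[t_0,t]$ if they have a common record there. The *ambiguity* of a motion is

$$E(t)=\sup\{|x'(t)-x(t)| : x' \text{ is the tilt of a twin on }[t_0,t]\}.$$

A causal estimator gives the same output on a common record. It therefore errs by at least $|x'(t)-x(t)|/2$ on one of the two twins.

Conversely, a *consistent estimator* returns the tilt of any motion compatible with the record so far. It uses only the record and the three error bounds, and its error is at most $E(t)$.

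For example, take a rigid robot with $p_a=0$ and $r=he$. Let it topple about a horizontal axis through an angle $\pm\theta(t)$, where $\dot\theta=2\sqrt{g/h}\,\sin(\theta/2)$. Both falls give $b=0$ and $f=(g\cos\theta-h\dot\theta^2)e$. They are twins until $\dot\theta=\delta$, which forces an error of about $\delta\sqrt{h/g}$. We will see that walking can remove this limit.

## III. The role of the moving anchor

### A. Error dynamics

Mark a twin with primes, and define

$$n=R(\omega'-\omega),\qquad q=RR'^Tv'-v,\qquad \zeta=R(x'-x).$$

Differentiation and (1) give

$$\begin{cases}\dot q=-n\times(v+q)-g\zeta+R(f'-f),\\ \dot\zeta=-n\times(e+\zeta),\\ q=n\times\rho+R(b'-b),\end{cases}\tag{2}$$

with $|e+\zeta|=1$, $|n|\le2\delta$, $|f'-f|\le2\eta$ and $|b'-b|\le2\varepsilon$.

For $\eta=\varepsilon=0$, the linearization is

$$\dot q=-n\times v-g\zeta,\quad \dot\zeta=-n\times e,\quad q=n\times\rho,\quad e\cdot\zeta=0. \tag{3}$$

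An *infinitesimal twin* is a solution of (3) with $(q,\zeta)$ Lipschitz and $n$ bounded. A smooth motion is *rigid* on a compact interval if its only infinitesimal twin there is zero.

### B. Critical instants

Let $D=[\rho,v,a]$. This function vanishes identically for a fixed anchor, so what follows is specific to the moving anchor.

A zero $t_c$ of $D$ is a *critical instant*. It is *simple* if $\dot D$, $\rho\times e$ and $\rho\times v$ are nonzero at $t_c$. Its *index* is then

$$\kappa=\frac{[\rho,v,2\dot v-\dot a]+2g\,[e,\rho,v-a]}{\dot D}\bigg|_{t=t_c}. \tag{4}$$

Informally, (3) has a mode in which $n$ behaves like $|t-t_c|^{\kappa-1}$. A bounded gyrometer error can hide this mode only when $\kappa\ge1$.

## IV. Limits of tilt estimation

The proofs of the following theorems are in the appendix.

### A. Lower bound

**Theorem 1.** *Suppose that a smooth motion has a simple critical instant $t_c$, interior to its time interval, with $\kappa\ge1$. There are $c,s_0,\delta_0>0$ such that*

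$$E(t_c+s)\ge c\,\delta s\qquad(0<s\le s_0,\ 0<\delta\le\delta_0).$$

*This holds with $\eta=\varepsilon=0$, and with twins that coincide with the motion up to $t_c$.*

Even exact knowledge of the past therefore does not help.

### B. Exact recovery

**Theorem 2.** *Let $t_0<t_1\le t_2$ be noncritical instants of a smooth motion. Suppose that all critical instants in $[t_0,t_2]$ are simple with $\kappa<1$, and that the motion is rigid on $[t_0,t_1]$. There are $\delta_0,C,\beta>0$ such that, for $\delta\le\delta_0$ and all $\eta,\varepsilon\ge0$,*

$$E(t)\le C(\eta+\sqrt\varepsilon)^\beta\qquad(t_1\le t\le t_2). \tag{5}$$

*The same constants work for all smooth motions in a $C^3$ neighborhood of the given one.*

When $\eta=\varepsilon=0$, a consistent estimator thus returns the exact tilt on $[t_1,t_2]$, without delay. The competing twins need not be smooth or initially close to the motion.

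### C. Genericity

Three critical instants make rigidity typical.

**Theorem 3.** *Consider the smooth motions on $[t_0,t_1]$ with noncritical endpoints and at least three critical instants, all simple with $\kappa<1$. The rigid motions are dense in this set. Consequently, on an open dense subset, (5) holds at $t_1$ for small $\delta$, with constants depending on the motion.*

## V. Application to walking

### A. Sinusoidal gaits

Let $t_0=0$, and consider

$$p=(Vt,\ A_p\cos\Omega t,\ h),\qquad p_a=(Vt,\ A_a\cos\Omega t,\ 0), \tag{6}$$

with $V,h,\Omega>0$, $A_p\ne A_a$ and any orientation $R(t)$. A step lasts $T=\pi/\Omega$.

Here $D=-hV\Omega(A_a-A_p)\sin\Omega t$. The critical instants are the sway extremes $jT$, and they are simple. Formula (4) gives

$$\kappa=\frac{2A_p-A_a}{A_a-A_p}.$$

Define

$$k=\frac{g}{h\Omega^2},\qquad \chi(\lambda)=(\kappa-\lambda)(k-\lambda-\lambda^2).$$

The gait is *resonant* if two roots of $\chi$, possibly the same root twice, have a sum in $\{0,2,4,\dots\}$.

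**Theorem 4.** *For the gait (6):*

1. *If $\kappa\ge1$, the bound of Theorem 1 holds at every $t_c=jT$, $j\ge1$, with constants independent of $j$.*
2. *If $\kappa<1$ and the gait is not resonant, there are $\delta_0,C,\beta>0$ such that (5) holds for $\delta\le\delta_0$ and all $t\ge4T$. The same is true for every smooth motion close enough to (6) in the uniform $C^3$ norm.*

### B. The linear inverted pendulum

Place the IMU at the center of mass and the anchor at the zero moment point. The linear inverted pendulum equation [16], $\ddot p_y=(g/h)(p_y-p_{a,y})$, gives $A_p=k(A_a-A_p)$. Hence $\kappa=k-1$.

**Corollary 5.** *Consider such a gait, with any positive speed and any nonzero sway, and let $\eta=\varepsilon=0$.*

- *If $T\ge\pi\sqrt{2h/g}$, then for small $\delta$ the ambiguity reaches at least a fixed multiple of $\delta$ in every step after the first.*
- *If $T<\pi\sqrt{2h/g}$ and $T\notin\{\pi\sqrt{h/g},\ \pi\sqrt{(2-\sqrt2)h/g}\}$, then for small $\delta$ the ambiguity is zero for all $t\ge4T$.*

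The threshold depends on neither the speed nor the sway amplitude, although the tolerated $\delta$ may depend on both. For $h=0.8$ m, the threshold is $1.27$ s and the resonances are $0.69$ s and $0.90$ s.

## VI. Conclusion

The moving anchor of [1] carries more information than a velocity reconstruction uses. For sufficiently brisk, nonresonant sinusoidal walking, it determines the tilt exactly despite any small bounded gyrometer error. For slower walking, no causal estimator can guarantee this.

We have not decided the resonant cases. Our value of $\delta_0$ comes from a compactness argument, and the consistent estimator requires solving a feasibility problem. Explicit constants and a recursive implementation remain open.

## Appendix

### A. Preliminary computations

Put $\xi=(q,\zeta)$, $Nq=\rho\times q/|\rho|^2$ and $w=n\cdot\rho/|\rho|^2$. If $q=n\times\rho$, then $n=Nq+w\rho$. For $\eta=\varepsilon=0$, system (2) therefore becomes $\dot\xi=F+Bw$ with the constraint $\rho\cdot q=0$, where

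$$F=\begin{pmatrix}-(Nq)\times(v+q)-g\zeta\\-(Nq)\times(e+\zeta)\end{pmatrix},\qquad B=\begin{pmatrix}-\rho\times(v+q)\\-\rho\times(e+\zeta)\end{pmatrix}.$$

On functions of $(t,\xi)$, define $\mathcal L=\partial_t+F\cdot\partial_\xi$ and $\mathcal B=B\cdot\partial_\xi$. With $m=v+\dot\rho=2v-a$, set

$$H=\rho\cdot q,\qquad G=q\cdot(m+q)-g\rho\cdot\zeta,\qquad \Lambda=\mathcal LG,\qquad \Delta=\mathcal BG .$$

Direct expansion gives

$$\mathcal BH=0,\qquad \mathcal LH=G-H\,\frac{\rho\cdot(v+q)}{|\rho|^2},\qquad \Delta=[\rho,v+q,a]. \tag{7}$$

The functions $F$, $G$, $\Lambda$ and $\mathcal L\Lambda$ vanish at $\xi=0$. Let $F_0\xi$, $G_0\xi$ and $\ell\xi$ be the linear parts of the first three, and let $B_0=B(t,0)$. For $\rho\cdot q=0$,

$$\ell\xi=q\cdot\dot m-g\zeta\cdot(v+2\dot\rho)-[Nq,v,m]-g\,e\cdot q. \tag{8}$$

For $\xi=B_0$, the vector $Nq$ lies in the span of $\rho$ and $v$, so $[Nq,v,m]$ is a multiple of $D$. At a simple critical instant we obtain

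$$\mathcal B\Lambda(t_c,0)=\ell B_0=-[\rho,v,\dot m]-2g[e,\rho,\dot\rho]=-\kappa\dot D. \tag{9}$$

Differentiating $\rho\cdot q=0$ twice shows that (3) is equivalent to

$$\dot\xi=F_0\xi+B_0w,\qquad Dw+\ell\xi=0,\qquad \rho\cdot q=e\cdot\zeta=G_0\xi=0. \tag{10}$$

Where $D\ne0$, the first two equations form a smooth linear ODE that preserves the last three. These three constraints are independent, since $B_0$ satisfies the first two and $G_0B_0=D$. On an interval without critical instants, the solutions are thus smooth and form a space of dimension three.

### B. Proof of Theorem 1

Take $t_c=0$. Consider the system

$$\dot\xi=F+Bw,\qquad \Delta\dot w=-Q,\qquad Q=\mathcal L\Lambda+(\mathcal B\Lambda+\mathcal L\Delta)w+(\mathcal B\Delta)w^2. \tag{11}$$

Along its solutions, $\dot G=\Delta w+\Lambda$ is constant. By (9) and $\mathcal L\Delta(t,0)=\dot D$, there is a constant $\alpha$ such that

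$$-Q/\dot D(0)=(\kappa-1)w+\alpha w^2+O(|\xi|+t|w|).$$

Choose $\varsigma=\pm1$ with $\varsigma\alpha\ge0$, and put $W=\varsigma w$.

Fix small $s,\theta>0$ and $t_*\in(0,s/2)$. The constants below are independent of these three numbers. Solve (11) from $\xi(t_*)=0$ and $W(t_*)=W_*\ge0$, and let $M(t)=\max_{[t_*,t]}|W|$.

As long as $t\le s$ and $M\le2\theta$, Gronwall's inequality gives $|\xi|\le CtM$. Hence $\Delta/\dot D(0)\in[t/2,2t]$, and

$$\dot W=\frac{\dot D(0)}{\Delta}\Big((\kappa-1)W+|\alpha|W^2+O(tM)\Big).$$

Thus $|\dot W|\le CM/t$. Since $\kappa\ge1$, we also have $\dot W\ge-CM$ while $W\ge0$. For $Cs\le1/2$, it follows that $W\ge M/2$ throughout.

These bounds keep the solution in a compact set on which $\Delta\neq0$. By continuous dependence, some $W_*\in(0,\theta]$ gives $M(s)=\theta$. Then $W(s)\ge\theta/2$, and the bound on $|\dot W|$ yields $\int_{s/2}^sW\ge c\theta s$.

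Extend the solution by zero before $t_*$, and let $t_*\to0$. Along a subsequence, $\xi$ converges uniformly and $w$ converges locally uniformly on $(0,s]$. The limit satisfies

$$\dot\xi=F+Bw,\qquad \xi(0)=0,\qquad 0\le W\le\theta,\qquad I:=\int_0^sW\ge c\theta s .$$

It also satisfies $\dot G=\lim D(t_*)w(t_*)=0$. Hence $G=0$, and then $H=0$ by (7). So $n=Nq+w\rho$ satisfies $q=n\times\rho$ and $|n|\le C\theta$.

Since $|\xi|\le CI$ on $[0,s]$, integrating $\dot\zeta$ gives

$$\zeta(s)=-\varsigma I\,\rho(0)\times e+O(sI).$$

As $\rho(0)\times e\ne0$, we get $|\zeta(s)|\ge c'\theta s$ for small $s$.

Finally, define a motion that equals the given one up to time $0$ and then obeys

$$\dot R'=R'S(\omega+R^Tn),\qquad \dot p'=R'R^T(v+q),\qquad p_a'=p'-R'r .$$

Its tilt is $x'=R^T(e+\zeta)$, since both sides solve the same initial value problem. Substitution gives $r'=r$, $f'=f$ and $b'=b$. With $\theta=\delta/C$, it is the required twin. ∎

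### C. Proof of Theorem 2

Put $\sigma=\eta+\sqrt\varepsilon$. We may assume $\sigma\le\delta_0$, since $E\le2$. Consider a twin on $[t_0,t]$, with $t\ge t_1$. All estimates below are uniform over a small $C^3$ neighborhood of the reference motion.

**Step 1: all twins are close.** By (2), $|q|\le C\delta_0$ and $|\dot\zeta|\le2\delta_0$. Integrating $\dot q$ over $[t_0,t_1]$ bounds the mean of $\zeta$ by $C\delta_0$. Hence

$$|\xi|+|\dot\xi|+|w|\le C\delta_0 .$$

Moreover, $\dot\xi=F+Bw+O(\sigma)$ and $H=O(\varepsilon)$, so $\dot H=G+O(\sigma)$ by (7). Along the twin, $G$ has a bounded Lipschitz constant. Averaging over intervals of length $\sqrt\varepsilon$ gives $G=O(\sigma)$, which is immediate if $\varepsilon=0$. Thus

$$G=O(\sigma),\qquad \dot G=\Delta w+\Lambda+O(\sigma). \tag{12}$$

Where $\Delta\ne0$, the variable $\Xi=\xi-BG/\Delta$ satisfies

$$\Xi-\xi=O(\sigma/|\Delta|),\qquad \dot\Xi=F-B\Lambda/\Delta+O(\sigma/\Delta^2). \tag{13}$$

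**Step 2: an estimate at a critical instant.** Fix $\nu\in(0,1)$ larger than all the indices, and put $\beta_0=(1-\nu)/2$. Work within a small distance $s_0$ of a critical instant $t_c$ of the reference motion.

Let $d$, $y$, $\gamma$ and $-\tilde\kappa$ be the values along the twin of $\Delta$, $\Lambda$, $G$ and $\mathcal B\Lambda$, each divided by the reference value $\dot D(t_c)$. They have bounded Lipschitz constants. We choose $s_0$ small, and then $\delta_0$ and the neighborhood small. This makes $\dot d$ as close to $1$, and $\tilde\kappa$ as close to $\kappa$, as we wish. In particular, $d$ has exactly one zero $\tilde t$, close to $t_c$, unless the twin ends before reaching it.

We have

$$\dot\gamma=dw+y+O(\sigma),\qquad \dot y=-\tilde\kappa w+O(|\xi|+\sigma).$$

Take a small $\vartheta>0$ with $\vartheta\ge\sqrt\sigma$. Averaging the first equation over $[\tilde t-\vartheta,\tilde t]$ shows that $|y|\le C\vartheta$ within distance $\vartheta$ of $\tilde t$. Outside this range, $Y=y+\tilde\kappa\gamma/d$ satisfies

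$$\dot Y=\tilde\kappa Y/d+O(|\xi|+\sigma/d^2).$$

Consider either side of $\tilde t$. Let $s$ be the distance to $\tilde t$, and let $M$ bound $|\xi|$ on the segment considered. For $s\ge\vartheta$,

$$\frac{\mathrm d|Y|}{\mathrm ds}\le\frac\nu s|Y|+C\Big(M+\frac\sigma{s^2}\Big).$$

Multiply by $s^{-\nu}$ and integrate from $\vartheta$. Since $\nu<1$, we obtain

$$|Y|+|y|\le C(Ms+s^\nu\vartheta^{1-\nu}).$$

Insert this in (13) and integrate, using $\nu>0$. For $s\le\vartheta$, use the Lipschitz bound of Step 1. Letting $\vartheta$ decrease to $\sqrt\sigma$ gives

$$|\xi(\tilde t\pm s)-\xi(\tilde t)|+|y(\tilde t\pm s)|\le C(Ms+\sigma^{\beta_0}). \tag{14}$$

The constant does not grow when $s_0$ is decreased. We may therefore absorb the term $Ms$ and get, on each side,

$$\sup|\xi|\le2|\xi(\tilde t)|+C\sigma^{\beta_0}. \tag{15}$$

**Step 3: the bound on $[t_0,t_1]$.** We claim that $\sup_{[t_0,t_1]}|\xi|\le C\sigma^{\beta_0}$ if $\delta_0$ and the neighborhood are small enough.

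Otherwise, there are motions converging to the reference motion, with $\delta_j,\sigma_j\to0$ and twins such that

$$M_j:=\sup_{[t_0,t_1]}|\xi_j|>j\,\sigma_j^{\beta_0}.$$

Step 1 gives $M_j\to0$. On compact intervals without critical instants, (13) shows that $\Xi_j/M_j$ is uniformly Lipschitz and differs from $\xi_j/M_j$ by $o(1)$. Near a critical instant, (14) bounds the oscillation of $\xi_j/M_j$ by $Cs+o(1)$. A subsequence therefore converges uniformly to a continuous $\xi^0$ with $\sup|\xi^0|=1$.

By (13), the limit solves $\dot\xi^0=F_0\xi^0+B_0w^0$ away from the critical instants, with $w^0=-\ell\xi^0/D$. By (14), $|\ell\xi^0|\le C|t-t_c|$ near each critical instant, so $w^0$ is bounded. The relations $H=O(\varepsilon)$, $|e+\zeta|=1$ and $G=O(\sigma)$ give the three constraints in (10). Thus $\xi^0$ is a nonzero infinitesimal twin, which contradicts rigidity.

**Step 4: propagation up to $t$.** Away from critical instants, (13) and Gronwall's inequality propagate the bound.

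Near a critical instant, put $u=|\xi(t_c-s_0)|+\sigma$. While $d\le-\vartheta$, (13) gives

$$|\dot\Xi|\le C\big(|\Xi|/|d|+\sigma/d^2\big).$$

Hence $|\xi|\le Cu\vartheta^{-K}$ there, for a fixed $K$. The remaining time before $d$ vanishes is at most $2\vartheta$. So $|\xi|\le C(u\vartheta^{-K}+\vartheta)$ up to $\tilde t$, or up to $t$ if that comes first.

Choose $\vartheta=u^{1/(K+1)}$, or let $\vartheta\to0$ if $u=0$. After $\tilde t$, apply (15). Each of the finitely many critical instants reduces the exponent by a fixed factor, which proves (5). ∎

### D. Proof of Theorem 3

The hypotheses persist under small $C^3$ perturbations. System (3) depends only on $\rho$ and $v$, which we may perturb independently.

Let $c_1<c_2<c_3$ be the first three critical instants. Since $\rho\times v\ne0$ there, a small change of $\dot a$ makes their indices nonzero. Since $\rho\times e\ne0$ near them, a small change of $v$ ensures that $[e,\rho,v]$ is not identically zero on either $(c_1,c_2)$ or $(c_2,c_3)$.

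**Dimension count.** The argument of Step 2 above applies to (10) with $\sigma=0$. It works on each side separately, because $y=-dw$ holds directly. By (15), a solution with bounded $n$ is determined near a critical instant by its value there. An infinitesimal twin that vanishes at one time thus vanishes identically.

At $c_j$, this value satisfies

$$\rho\cdot q=e\cdot\zeta=G_0\xi=\ell\xi=0.$$

The first three conditions are independent because $\rho\times e\ne0$. The vector $B_0$ satisfies these three but, by (9), not the fourth. So the solutions with bounded $n$ on a given side of $c_j$ form a space of dimension at most two.

Let $U_j$ be the space of infinitesimal twins defined from $t_0$ until slightly after $c_j$. By restriction, $U_3\subset U_2\subset U_1$, and $\dim U_1\le2$. A perturbation supported in $(c_j,c_{j+1})$ leaves $U_j$ unchanged.

It now suffices to prove the following for $j=1,2$. Given a nonzero $\xi\in U_j$, an arbitrarily small perturbation supported in $(c_j,c_{j+1})$ makes its continuation have unbounded $n$ at $c_{j+1}$. Indeed, each dimension that is still positive then drops, and $U_3=0$.

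**First perturbation.** We arrange that $n\times\dot n\ne0$ somewhere in $(c_j,c_{j+1})$.

If $q$ vanished on this whole interval, we would have $n=w\rho$ and $g\zeta=-w\rho\times v$. The condition $e\cdot\zeta=0$ would then force $\xi=0$ wherever $[e,\rho,v]\ne0$, which is impossible. So there is $s$ with $q(s)\ne0$.

Suppose that $n\times\dot n=0$ at $s$. Keep $\rho$ fixed and add to $v$ the bump

$$\epsilon(t-s)^2\,\psi\big((t-s)/l\big)\,q(s),$$

where $\psi$ is smooth, compactly supported and equal to $1$ near $0$. The bump is $O(\epsilon)$ in $C^2$ and tends to zero in $C^1$ as $l\to0$.

By (8) and (10), as $l\to0$ the values of $\xi$, $\dot\xi$ and $w$ at $s$ converge to their old values. The change in $\dot w(s)$ converges to $-2\epsilon|q(s)|^2/D(s)$. Hence $n\times\dot n$ at $s$ converges to a nonzero multiple of $n\times\rho=q(s)$, and a small $l$ suffices.

**Second perturbation.** If $n$ is now unbounded at $c_{j+1}$, we are done. Otherwise, choose a solution $\xi^*$ on $(c_j,c_{j+1})$ whose $n^*$ is unbounded at $c_{j+1}$. It exists because the solution space has dimension three.

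Write $\zeta=e\times\phi$ with $\dot\phi=n$, and define $\phi^*$ likewise. Let $\psi$ rise smoothly from $0$ to $1$ inside a compact interval $J$ on which $n\times\dot n\ne0$. Put $\tilde\phi=\phi+\epsilon\psi\phi^*$ and $\tilde n=\dot{\tilde\phi}$. The residual

$$Z=\frac{\mathrm d}{\mathrm dt}(\tilde n\times\rho)+\tilde n\times v+g\,e\times\tilde\phi$$

is supported in $J$, and it is $O(\epsilon)$ together with its derivatives.

Replace $\rho$ by

$$\rho-(\tilde n\cdot Z)\,\frac{\tilde n\times\dot{\tilde n}}{|\tilde n\times\dot{\tilde n}|^2}.$$

The new residual $\tilde Z$ is orthogonal to $\tilde n$. Replacing $v$ by $v+\tilde n\times\tilde Z/|\tilde n|^2$ then cancels it.

The perturbed motion has a solution equal to $\xi$ before $J$ and to $\xi+\epsilon\xi^*$ after $J$. Its $n$ is unbounded at $c_{j+1}$, as required.

This proves density. The last assertion follows because Theorem 2 applies on a neighborhood of each rigid motion. ∎

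### E. Proofs of Theorem 4 and Corollary 5

The functions $\rho$, $v$ and $a$ have period $2T$, so part 1 follows from Theorem 1.

For part 2, we prove rigidity on each window $[(j+\frac12)T,(j+\frac72)T]$, which contains three critical instants. Theorem 2 with $t_2=t_1+T$, together with periodicity, then gives the result.

**A scalar equation.** Use $\tau=\Omega t$ as time and $h$ as the unit of length. In this subsection, primes and $\partial$ denote $\mathrm d/\mathrm d\tau$. With $c=(A_a-A_p)/h$ and $U=V/(h\Omega)$, both nonzero,

$$\rho=(0,-c\cos\tau,1),\qquad v=(U,-(\kappa+1)c\sin\tau,0),$$

and $g$ becomes $k$.

Let $\varphi=\zeta_2$, $\mathsf M=\cos\tau\,\partial+\kappa\sin\tau$ and $\mathsf P=\partial^2-k$. Away from the critical instants, (3) reads

$$n_1=\varphi',\qquad Un_2=-c\,\mathsf M\varphi',\qquad Un_3=\mathsf P\varphi,$$

$$\zeta_1'=-n_2,\qquad n_2'+c\,\mathsf Mn_3+k\zeta_1=0 .$$

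In particular, $\varphi=0$ implies $\xi=0$. Differentiating the last equation gives $(\mathsf P\mathsf M\partial-\partial\mathsf M\mathsf P)\varphi=0$, in which $c$ and $U$ have cancelled.

Put $\mathsf K=\partial\mathsf M-\mathsf M\partial=-\sin\tau\,\partial+\kappa\cos\tau$. The equation becomes $(\partial\mathsf K\partial+k\mathsf K)\varphi=0$, that is,

$$\sin\tau\,\big(\varphi'''+(\kappa+k)\varphi'\big)=\cos\tau\,\big((\kappa-1)\varphi''+k\kappa\varphi\big). \tag{16}$$

It is invariant under $\tau\mapsto\tau+\pi$.

**Regularity.** Since $\varphi'=-q_2$ is Lipschitz, $\varphi''$ is bounded. Integrate (16) from $0$ with the integrating factor $|\sin\tau|^{1-\kappa}$. There is no boundary term, because $\kappa<1$. We obtain

$$\varphi''(\tau)=\frac{\tau}{\sin\tau}\int_0^1\Big(\frac{\sin\theta\tau}{\sin\tau}\Big)^{-\kappa}\Big(k\kappa\cos(\theta\tau)\varphi(\theta\tau)-(\kappa+k)\sin(\theta\tau)\varphi'(\theta\tau)\Big)\,\mathrm d\theta .$$

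The kernel is the integrable function $\theta^{-\kappa}$ times a smooth function of $(\theta,\tau)$. So $\varphi\in C^i$ implies $\varphi\in C^{i+1}$ for $i\ge1$, and $\varphi$ is smooth across $0$.

If $\varphi(0)=\varphi'(0)=0$, the same formula gives

$$\sup_{|\tau|\le s}|\varphi''|\le Cs\sup_{|\tau|\le s}|\varphi''|,$$

so $\varphi$ vanishes near $0$. A smooth solution is therefore determined by $(\varphi,\varphi')$ at any one critical instant.

**Reduction to a Floquet solution.** Let $\mathcal S_j$ be the space of smooth complex solutions of (16) on $(-\pi,j\pi)$. By restriction, $\mathcal S_3\subset\mathcal S_2\subset\mathcal S_1$, and $\dim\mathcal S_1\le2$.

If rigidity fails, then $\mathcal S_3\ne0$. Hence $\mathcal S_j=\mathcal S_{j+1}\ne0$ for $j=1$ or $j=2$. The shift by $\pi$ maps $\mathcal S_{j+1}$ injectively into $\mathcal S_j$, so it has an eigenvector with a nonzero eigenvalue $\exp(i\pi\lambda_0)$, where $\lambda_0\in\mathbb C$.

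This eigenvector extends to a smooth solution on $\mathbb R$, of the form

$$\varphi=\sum_{\lambda\in\lambda_0+2\mathbb Z}c_\lambda\exp(i\lambda\tau).$$

Its coefficients decay faster than every power of $|\lambda|$.

**The series terminates.** A direct computation gives

$$2(\partial\mathsf K\partial+k\mathsf K)\exp(i\lambda\tau)=\chi(\lambda)\exp(i(\lambda+1)\tau)+\chi(-\lambda)\exp(i(\lambda-1)\tau).$$

Therefore

$$\chi(\lambda)c_\lambda+\chi(-\lambda-2)c_{\lambda+2}=0.$$

Since $|\chi(\lambda)/\chi(-\lambda-2)|=1+O(1/|\lambda|)$, a nonzero tail could decay at most polynomially. So only finitely many coefficients are nonzero.

Let $\lambda_+$ and $\lambda_-$ be the last and first indices with a nonzero coefficient. The recurrence gives $\chi(\lambda_+)=\chi(-\lambda_-)=0$. These two roots have the sum $\lambda_+-\lambda_-\in\{0,2,4,\dots\}$, so the gait is resonant. This proves Theorem 4.

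**The pendulum case.** Here $\kappa=k-1$ and $k=gT^2/(\pi^2h)$. Thus $\kappa<1$ is equivalent to $T<\pi\sqrt{2h/g}$.

In that range, write $k=z+z^2$ with $z\in(0,1)$. The roots of $\chi$ are

$$k-1\in(-1,1),\qquad z\in(0,1),\qquad -1-z\in(-2,-1).$$

Every sum of two roots is below $2$. A sum is zero only if $k=1$ or $k-1+z=0$. The second equation gives $z=\sqrt2-1$, hence $k=2-\sqrt2$. These are the two excluded step durations, and Corollary 5 follows. ∎
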